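# Two Critical Exponents for the Stochastic Prox-Linear Method in Paraconvex Phase Retrieval

Claude

*Autonomous unpublished manuscript*

**Abstract.** Phase retrieval can be posed with the loss $\big||\langle a,x\rangle|^p-|\langle a,x^*\rangle|^p\big|$, which is weakly convex for $p=2$ and paraconvex for $1<p<2$. We ask for which $p$ the stochastic prox-linear method tolerates large step sizes in dimension $n$. For rotation-invariant sensing vectors with arbitrarily heavy tails, there are two sharp thresholds. Below an explicit exponent $p_c\approx1.3339$, the method reaches accuracy $\varepsilon$ in $\mathcal O(n\log(n/\varepsilon))$ iterations from any initial direction. Above $p_c$, it needs exponentially many iterations from a random start. A warm start of fixed accuracy restores fast convergence if and only if $p<3/2$.

## 1 Introduction

Phase retrieval is the task of recovering a signal $x^*\in\mathbb R^n$, up to sign, from magnitudes of linear measurements. One approach is to solve

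$$\min_{x\in\mathbb R^n}\ \mathbb E_a|c_a(x)|,\qquad c_a(x)=|\langle a,x\rangle|^p-|\langle a,x^*\rangle|^p. \tag{PR}$$

The classical choice $p=2$ is a standard test case for the stochastic prox-linear method [3, 4]. This method draws $a_t$ and minimizes

$$|c_{a_t}(x_t)+\langle\nabla c_{a_t}(x_t),x-x_t\rangle|+\frac{1}{2\gamma_t}\|x-x_t\|^2.$$

In closed form,

$$x_{t+1}=x_t-\operatorname{proj}_{[-\gamma_t,\gamma_t]}\left(\frac{c_{a_t}(x_t)}{\|\nabla c_{a_t}(x_t)\|^2}\right)\nabla c_{a_t}(x_t). \tag{SPL}$$

The update makes sense even for $\gamma_t=+\infty$, and insensitivity to an overestimated step size is a main reason to use it [5].

The exponents $p\in(1,2)$ were proposed in [1, 2] as examples of paraconvex optimization. The experiments of [1] show that (SPL) becomes faster as $p$ decreases, although the general rate $\mathcal O(T^{1/p-1})$ proved there becomes worse. This raises the question studied here: *for which exponents is (SPL) really insensitive to large step sizes?*

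**Contributions and organization of the paper.** We consider exact measurements, fresh rotation-invariant sensing vectors, and large step sizes. For Gaussian or multivariate Student vectors, "large" means anywhere in $[C/n,+\infty]$. Let $p_c\approx1.3339$ be the unique root in $(1,3/2)$ of

$$(2p-1)\sin^2\frac{\pi(p-1)}2=(p-1)^2(2p^3+p^2+1)\cos\big(\pi(p-1)\big). \tag{1}$$

With high probability, the number of iterations needed to reach a small accuracy $\varepsilon$ is as follows.

| Exponent | Random start | Warm start at a small fixed angle |
|---|---|---|
| $1<p<p_c$ | $\mathcal O(n\log(n/\varepsilon))$ | $\mathcal O(n\log(n/\varepsilon))$ |
| $p_c<p<3/2$ | $e^{\Omega(n)}$ | $\mathcal O(n\log(n/\varepsilon))$ |
| $3/2\le p\le2$ | $e^{\Omega(n)}$ | $e^{\Omega(n)}$ |

Thus a paraconvex loss can be exponentially better than the weakly convex one for the same algorithm. Section 2 computes the mean drift of the iterates. Section 3 proves the upper bounds. Section 4 proves the lower bounds and applies both to the step-size rule of [1].

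**Related works.** The results of [1, 3, 4] concern stationarity rather than recovery. For $p=2$, Asi and Duchi [5] study stability and asymptotic fast convergence in fixed dimension. Davis, Drusvyatskiy and Charisopoulos [6] obtain local linear convergence with tuned, geometrically decaying steps.

For $p=1$ and $\gamma_t=+\infty$, (SPL) is the phaseless Kaczmarz method, whose local convergence was proved in [7, 8]. The closest work to ours is that of Tan and Vershynin [9], who prove its convergence from arbitrary initialization. We borrow their reduction to the pair $(\langle x,x^*\rangle,\|x\|^2)$ and their division of a run into phases. For $p>1$ the steps have polynomial tails even for Gaussian data, and neither threshold is visible at $p=1$.

Ben Arous, Gheissari and Jagannath [10] show that second-order terms can change the high-dimensional limit dynamics of stochastic gradient methods. Deterministic predictions for a prox-linear method in matrix sensing appear in [11]. Our lower bound uses an exponential drift argument in the manner of Hajek [12].

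## 2 Preliminaries

Throughout, $p\in(1,2]$, $q=p-1$, $n\ge12$, and $\operatorname{dist}(x)=\min\{\|x-x^*\|,\|x+x^*\|\}$. Positive constants $C,\kappa$ may change from line to line. They never depend on $n$, on the step sizes, or on the law of $a$.

**Assumption 2.1.** One has $\|x^*\|=1$ and $x_0\ne0$. The vectors $a_t$ are i.i.d., rotation-invariant and almost surely nonzero. The step sizes $\gamma_t\in(0,+\infty]$ are deterministic.

This assumption is in force everywhere. It includes no moment condition.

**Definition 2.2.** For $\Gamma\ge2$, a step size $\gamma$ is *$\Gamma$-large* if $\Lambda:=n\gamma(\|a\|/\sqrt n)^p$ satisfies $\mathbb P(\Lambda\ge\Gamma)\ge1-1/\Gamma$.

For standard Gaussian vectors, or multivariate Student vectors with any fixed number of degrees of freedom, $\sqrt n/\|a\|$ is tight uniformly in $n$. In these cases every $\gamma\ge C_\Gamma/n$ is $\Gamma$-large, where $C_\Gamma$ depends only on $\Gamma$ and the degrees of freedom. We write $o_\Gamma(1)$ for a quantity that tends to zero as $\Gamma\to\infty$, uniformly over $n$ and over $\Gamma$-large steps.

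### 2.1 One iteration

For a current point $x\neq0$, put

$$r=\|x\|,\quad \rho=r^2,\quad m=\langle x,x^*\rangle,\quad \theta=m/r,\quad z=\theta^2,\quad y=r^{-p}.$$

The vector $\bar a=\sqrt n\,a/\|a\|$ is uniform on a sphere and independent of $\Lambda$. Set

$$g=\langle\bar a,x\rangle/r,\qquad v=\langle\bar a,x^*\rangle=\theta g+\sqrt{1-\theta^2}\,h,\qquad W=|v/g|^p.$$

Here $(g,h)$ are orthonormal coordinates of $\bar a$ in a plane containing $x$ and $x^*$. Substitution in (SPL) gives the next iterate:

$$x^+=x-\frac{rk}{n}\bar a,\qquad k=\frac gp\operatorname{proj}_{[-b,b]}(1-yW),\qquad b=p^2\Lambda|rg|^{p-2}. \tag{2}$$

Let $k_\infty=\frac gp(1-yW)$ be the value of $k$ for $\gamma=+\infty$. With $J=\|x^+\|/r$, one has

$$m^+=m-\frac{rkv}{n},\qquad \rho^+=\rho J^2,\qquad J^2=1+\frac{k^2-2kg}{n}. \tag{3}$$

Since $kg\le g^2/p$ and $g^2\le n$,

$$J\ge1-\frac{kg}{n}\ge1-\frac{g^2}{pn}\ge\frac qp. \tag{4}$$

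In particular, the iterates never vanish.

**Fact 2.3.** The pair $(g,h)$ has density $\frac{n-2}{2\pi n}\big(1-\frac{g^2+h^2}{n}\big)_+^{(n-4)/2}$, and $\mathbb Eg^2=1$. This density is at most $e^{-(g^2+h^2)/4}$ and converges locally uniformly to the standard Gaussian density.

**Lemma 2.4.** *Let $p<3/2$, and fix $s\in(1,3/2)$ with $2sq<1$. The following hold uniformly for $r$ in a compact subset of $(0,\infty)$.*

*(i) The means of $(k_\infty^2+g^2+h^2)^s$ and $|k_\infty v|^{2s}$ are bounded.*

*(ii) $\mathbb P(k\ne k_\infty)=o_\Gamma(1)$.*

*(iii) If $|\theta|\le1/2$, then $|\mathbb E[(k-k_\infty)v]|\le|\theta|\,o_\Gamma(1)$.*

*Proof.* Claim (i) follows from $|k_\infty|\le|g|+y|v|^p|g|^{-q}$ and Fact 2.3.

If $k\neq k_\infty$, then $p^2\Lambda<|1-yW||rg|^{2-p}$. The right side is bounded by a fixed, almost everywhere finite function of $(g,h)$. This gives (ii).

For (iii), fix $r$ and let $\varphi_\theta$ be the density of $(g,v)$. Differentiating the formula obtained from Fact 2.3 gives $|\partial_\theta\varphi_\theta|\le Ce^{-(g^2+v^2)/8}$ for $|\theta|\le1/2$. As a function of $(g,v,\Lambda)$, the quantity $(k-k_\infty)v$ is odd in $v$, so its integral against $\varphi_0$ vanishes. Hence

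$$|\mathbb E[(k-k_\infty)v]|\le C|\theta|\ \mathbb E_\Lambda\!\int|k_\infty v|\,\mathbf 1_{k\ne k_\infty}\,e^{-(g^2+v^2)/8}\,dg\,dv.$$

The last expectation is $o_\Gamma(1)$ by the argument for (ii) and dominated convergence. ∎

### 2.2 The mean drift and the critical exponent

**Lemma 2.5.** *Let $p<3/2$ and $\gamma=+\infty$. Then $n\,\mathbb E[m^+-m]=mF$ and $n\,\mathbb E[\rho^+-\rho]=2\rho H$, where*

$$F=\frac{Dy-1}{p},\qquad H=\frac{By^2+2qAy-(2p-1)}{2p^2}, \tag{5}$$

$$A=A_0\,{}_2F_1\!\left(-\tfrac p2,\tfrac p2-1;\tfrac12;z\right),\quad B=B_0\,{}_2F_1\!\left(-p,q;\tfrac12;z\right),\quad D=D_0\,{}_2F_1\!\left(-\tfrac p2,\tfrac p2;\tfrac32;z\right),$$

$$A_0=\frac{q}{\sin(\pi q/2)},\qquad B_0=\frac{2p-1}{\cos\pi q},\qquad D_0=(p+1)A_0.$$

*The functions $A,B,D$ are $C^1$ in $z\in[0,1]$ and equal $1$ at $z=1$.*

*Proof.* By (3), formula (5) holds with $A=\mathbb E[g^2W]$, $B=\mathbb E[g^2W^2]$ and $\theta D=\mathbb E[gvW]$. These integrands are homogeneous of degree two in $(g,h)$, so their means equal the Gaussian ones.

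For standard Gaussians with correlation $\theta\in(-1,1)$, write $M_\alpha=\mathbb E|g|^\alpha$. For $\alpha,\alpha'>-1$, the classical moment formulas (cf. [13]) read

$$\mathbb E|g|^\alpha|v|^{\alpha'}=M_\alpha M_{\alpha'}\,{}_2F_1\!\left(-\tfrac\alpha2,-\tfrac{\alpha'}2;\tfrac12;z\right),$$

$$\mathbb E\big[\operatorname{sign}(gv)|g|^\alpha|v|^{\alpha'}\big]=\theta M_{\alpha+1}M_{\alpha'+1}\,{}_2F_1\!\left(\tfrac{1-\alpha}2,\tfrac{1-\alpha'}2;\tfrac32;z\right).$$

They follow by expanding the factor $e^{\theta gv/(1-z)}$ of the density, integrating termwise, and applying Euler's transformation. The reflection formula for the Gamma function gives $A_0,B_0,D_0$.

The coefficients of the three series are $\mathcal O(j^{-5/2})$, which gives $C^1$ regularity. The values at $z=1$ follow by dominated convergence, since $W\to1$. ∎

Define $G(z)=(2p-1)D^2-2qAD-B$. Then

$$F=0\ \Longrightarrow\ H=-\frac{G(z)}{2p^2D^2},\qquad\text{and}\qquad G(0)=(2p^3+p^2+1)A_0^2-B_0. \tag{6}$$

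Equation (1) is the equation $G(0)=0$.

**Lemma 2.6.** *Equation (1) has a unique root $p_c$ in $(1,3/2)$, and $4/3<p_c<1.34$. Moreover, $G(0)>0$ for $p<p_c$ and $G(0)<0$ for $p_c<p<3/2$.*

*Proof.* Let $\phi(p)=\log B_0-2\log A_0-\log(2p^3+p^2+1)$. One has

$$(\log B_0)'=\frac2{1+2q}+\pi\tan\pi q\ge2-4q+\pi^2q.$$

The inequality $u\cot u\ge1-u^2/2$ on $(0,\pi/4)$ gives $(\log A_0)'\le\pi^2q/8$. Also $6p^2+2p\le2(2p^3+p^2+1)$, because the difference is $2q(2p^2-1)$. Therefore $\phi'\ge(3\pi^2/4-4)q\ge3q$.

At $p=4/3$, one has $A_0=2/3$, $B_0=10/3$ and $\phi=\log(405/406)$. So $\phi$ has exactly one zero, and it lies in $(4/3,\,4/3+1/405)$. ∎

## 3 Fast recovery below the critical exponents

We first show that $p<3/2$ gives a basin of attraction whose size does not depend on $n$. Write $\Delta=\|x-x^*\|^2=\rho-2m+1$. Every statement about $x^*$ also applies to $-x^*$.

**Lemma 3.1.** *Let $p<3/2$. There are $\bar\Delta\in(0,1/4]$ and $\Gamma$ such that $\mathbb E\Delta^+\le(1-\frac1{2n})\Delta$ whenever $\Delta\le\bar\Delta$ and the step is $\Gamma$-large.*

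*Proof.* Put $u=rg$, $d=u-v$ and $\phi=rk_\infty$. Then $rk=w\phi$ with $w\in[0,1]$, and

$$n(\Delta^+-\Delta)=w^2\phi^2-2w\phi d\le-wd^2+(\phi-d)^2.$$

Hölder smoothness of $|\cdot|^p$ gives

$$|\phi-d|=\frac{\big||v|^p-|u|^p-p|u|^{p-2}u(v-u)\big|}{p|u|^q}\le\frac{2|d|^p}{|u|^q}.$$

Now $d^2\le\Delta(g^2+h^2)$, $r\in[1/2,3/2]$ and $2q<1$. Thus $\mathbb E(\phi-d)^2\le C\Delta^p$. Since $\mathbb Ed^2=\Delta$, Lemma 2.4(ii) gives $\mathbb E[wd^2]\ge3\Delta/4$ for large $\Gamma$. Choose $\bar\Delta$ with $C\bar\Delta^q\le1/4$. ∎

The next lemma rules out equilibria of the drift at intermediate correlations.

**Lemma 3.2.** *If $p<p_c$, then $G(z)>0$ for all $z\in[0,1)$.*

*Proof.* Let $\bar A,\bar B,\bar D$ be the affine functions of $z$ that agree with $A,B,D$ at $0$ and $1$. All Taylor coefficients of $A$ are positive. Those of $B$ are positive from order two on, and those of $D$ are negative from order one on. The linear coefficients of $B$ and $D$ are $-2pqB_0$ and $-p^2D_0/6$. Using $z^j\le z^2$ for $j\ge2$, we obtain

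$$A\le\bar A\le1,\qquad B\le\bar B-\delta_Bz(1-z),\qquad D\ge\bar D+\delta_Dz(1-z)\ge\bar D\ge1,$$

where $\delta_B=1-(1-2pq)B_0$ and $\delta_D=(1-p^2/6)D_0-1\ge0$.

On $\{A\le1\le D\}$, the expression $(2p-1)D^2-2qAD$ decreases in $A$ and has $D$-derivative at least $2p$. Hence

$$G(z)\ge(2p-1)\bar D^2-2q\bar A\bar D-\bar B+(2p\delta_D+\delta_B)z(1-z).$$

The right side is a quadratic that vanishes at $z=1$. It equals $(1-z)\big[(1-z)G(0)+2zQ\big]$, where differentiation at $z=1$ gives

$$Q=\frac{22+23q+3q^2-5q^3-q^4}{6}A_0-p-(1-q-q^2)B_0.$$

By Lemma 2.6, it remains to show $Q>0$ for $0<q\le0.34$.

Since $A_0\ge\frac2\pi(1+\pi^2q^2/24)$, the first two terms of $Q$ sum to at least

$$1.33+1.44q+0.95q^2\ge1.24+2q.$$

The product formula for the cosine gives

$$\cos\pi q\ge(1-4q^2)\big(1-4q^2(\pi^2/8-1)\big)\ge\tfrac89(1-4q^2).$$

Consequently,

$$(1-q-q^2)B_0\le\frac98\left(\frac q2+\frac34+\frac1{4(1-2q)}\right).$$

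This bound is convex in $q$. It equals $1.125$ at $q=0$ and is below $1.915$ at $q=0.34$. It is therefore less than $1.24+2q$ on the whole interval. ∎

Consider the differential equation

$$\dot m=mF,\qquad\dot\rho=2\rho H \tag{7}$$

on the convex set $\mathcal D=\{m^2\le\rho,\ \rho>0\}$. Let $\mathcal D_K=\mathcal D\cap\{1/K\le\rho\le K\}$.

**Lemma 3.3.** *Let $p<3/2$.*

*(i) For large $K$, one has $(\rho-1)H<0$ whenever $\rho\notin(1/K,K)$, and $\mathcal D_K$ is forward invariant.*

*(ii) Let $p<p_c$. Orbits with $m=0$ converge to a point $(0,\bar\rho)$ at which $F>0$. All other orbits in $\mathcal D$ converge to $(\pm1,1)$.*

*Proof.* Extend $A,B,D$ to $C^1$ functions on $z\geq0$, so that (7) is $C^1$ on the half-plane $\rho>0$. The sign of $H$ in (i) is clear from (5). On the boundary $z=1$,

$$\frac{d}{dt}(\rho-m^2)=\frac{\rho(y-1)^2}{p^2},$$

which is positive except at the equilibria $(\pm1,1)$. This proves (i).

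On the invariant half-line $m=0$, the function $H$ is strictly increasing in $y$ and has a unique zero $\bar y=\bar\rho^{-p/2}$. By (6), $\bar y>1/D_0$, so $F>0$ there. Thus $(0,\bar\rho)$ is a hyperbolic saddle whose stable manifold is this half-line. By (6) and Lemma 3.2, the only other equilibria in $\mathcal D$ are $(\pm1,1)$. They attract nearby points of $\mathcal D$, by Lemma 3.1 with $\gamma=+\infty$.

A periodic orbit in $\mathcal D$ would enclose an interior equilibrium, and so would cross $m=0$. This is impossible. By the Poincaré–Bendixson theorem, the compact limit set of an orbit with $m\ne0$ therefore contains an equilibrium.

Suppose it contains the saddle. The orbit does not converge to the saddle, so the Butler–McGehee lemma [14] shows that the limit set contains another point of the stable manifold. The backward orbit of that point leaves every $\mathcal D_K$, which contradicts compactness and invariance of the limit set. Hence the limit set contains $(1,1)$ or $(-1,1)$, and the orbit converges to that point. ∎

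For $p<p_c$, choose $\bar m\le1$, $\delta_1$ and $F_0>0$ so that on the box

$$U=\{|m|\le\bar m,\ |\rho-\bar\rho|\le2\delta_1\}$$

one has $|\theta|\le1/2$ and $F\ge2F_0$, and also $(\rho-\bar\rho)H<0$ when $|\rho-\bar\rho|\ge\delta_1$.

**Lemma 3.4.** *Let $p<p_c$, and let $n$ and $\Gamma$ be large. With $\Gamma$-large steps, a run started in $U$ leaves $U$ within $Cn\log n$ iterations with probability at least $1-1/n$.*

*Proof.* Put $\mu=\sqrt n\,m$. On $U$, Lemmas 2.4 and 2.5 give

$$n\mu\,\mathbb E[\mu^+-\mu]\ge F_0\mu^2,\qquad \mathbb E|\mu^+-\mu|^{2s}\le Cn^{-s}.$$

The quantity $\sigma^2:=n\,\mathbb E(\mu^+-\mu)^2=\mathbb E(rkv)^2$ is bounded above. It is also bounded away from zero, by Fact 2.3, Lemma 2.4(ii) and compactness of $U$, since $k_\infty v\ne0$ almost everywhere.

Let $\eta=(s-1)/2$ and $\psi(\mu)=(L+\mu^2)^{-\eta}$, where $L\ge1$ is a constant with $2(\eta+1)\sigma^2\le LF_0$ on $U$. The second-order Taylor remainder of $\psi$ is at most $C|\mu^+-\mu|^{2s}$, because $2<2s<3$. Hence

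$$n\,\mathbb E[\psi(\mu^+)-\psi(\mu)]\le-\frac{\eta\psi(\mu)}{L+\mu^2}\left(2F_0\mu^2+\sigma^2-\frac{2(\eta+1)\sigma^2\mu^2}{L+\mu^2}\right)+Cn^{-2\eta}.$$

The bracket is at least $F_0\mu^2+\sigma^2\ge\kappa(L+\mu^2)$, and $\psi\ge(L+n)^{-\eta}$ on $U$. For large $n$, this yields $\mathbb E\psi(\mu^+)\le(1-\kappa/n)\psi(\mu)$. The probability of remaining in $U$ for $j$ steps is thus at most $(L+n)^\eta e^{-\kappa j/n}$. ∎

These lemmas give the upper bounds.

**Theorem 3.5.** *Suppose that one of the following holds:*

*(i) $1<p<p_c$ and $1/K\le\|x_0\|^2\le K$ for some $K\geq1$;*

*(ii) $1<p<3/2$ and $\operatorname{dist}(x_0)^2\le\bar\Delta/2$.*

*There are $\Gamma,n_0,C,\kappa$, depending only on $p$ and $K$, such that for $n\ge n_0$ and every sequence of $\Gamma$-large steps,*

$$\mathbb P\Big(\operatorname{dist}(x_t)^2\le n^Ce^{-t/(2n)}\ \text{ for all }t\ge0\Big)\ge1-n^{-\kappa}.$$

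*Proof.* Take $K$ so large that Lemma 3.3(i) holds and that $\mathcal D_K$ contains the initial state, the set $\{\operatorname{dist}^2\le\bar\Delta\}$ and, in case (i), the box $U$. Put $X_t=(m_t,\rho_t)$ and $N=\lceil n\log^2n\rceil$. Let $\mathcal V$ be the vector field in (7).

**Step 1: the accumulated noise is small.** Until $X_t$ leaves $\mathcal D_{2K}$, Lemmas 2.4 and 2.5 and Hölder's inequality give

$$X_{t+1}=X_t+\tfrac1n\big(\mathcal V(X_t)+o_\Gamma(1)\big)+\mathcal M_{t+1}-\mathcal M_t.$$

Here $\mathcal M$ is a martingale, started at zero and stopped at that exit, whose increments have $s$-th moments at most $Cn^{-s}$. The von Bahr–Esseen inequality [15] gives $\mathbb E\|\mathcal M_N\|^s\le CNn^{-s}$. By Doob's inequality, for small $\kappa$ the event

$$\mathcal G=\Big\{\max_{t\le N}\|\mathcal M_t\|\le n^{-\kappa}\Big\}$$

has probability at least $1-n^{-\kappa}$. On $\mathcal G$, two statements hold up to the earlier of $N$ and the exit time.

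(a) Suppose a fixed affine function of $X_t$ is at most $\ell_0$ at some time, and afterwards has nonpositive conditional drift whenever it exceeds $\ell_0$. Then it stays below $\ell_0+\mathcal O(n^{-\kappa})$. To see this, sum its increments from the last time it was at most $\ell_0$.

(b) For fixed $T$, over any $Tn$ consecutive steps, $X_t$ stays within $C_T(o_\Gamma(1)+n^{-\kappa})$ of the orbit of (7) with the same starting point. This is the discrete Gronwall inequality.

Applying (a) to $\pm\rho$ shows that, on $\mathcal G$, the run does not leave $\mathcal D_{2K}$ by time $N$.

**Step 2: entering the basin.** Let $\tau$ be the first time at which $\operatorname{dist}(x_t)^2\le\bar\Delta/2$. In case (ii), $\tau=0$. In case (i), consider the relatively open sets

$$\mathcal N=\{\operatorname{dist}^2<\bar\Delta/4\},\qquad U^\circ=\{|m|<\bar m/2,\ |\rho-\bar\rho|<\delta_1/2\}.$$

By Lemma 3.3 and compactness, there is $T$ with two properties. Every orbit from $\mathcal D_{2K}$ meets $\mathcal N\cup U^\circ$ by time $T$. Every orbit from $\mathcal D_{2K}\cap\{|m|\ge\bar m\}$ meets $\mathcal N$ by time $T$.

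Take $\Gamma$ and $n$ large. On $\mathcal G$, statement (b) shows that within $\lceil Tn\rceil$ steps either $\tau$ occurs or the run enters $U$ with $|\rho-\bar\rho|\le\delta_1$. In the second case, Lemma 3.4 makes it leave $U$ within $Cn\log n$ further steps, except with probability $1/n$. By (a) applied to $\pm\rho$, it leaves with $|m|>\bar m$. A second use of (b) then gives $\tau\le Cn\log n$.

**Step 3: linear convergence.** Say that $x_\tau$ is close to $x^*$, and let $\tau'$ be the first later time with $\Delta_t>\bar\Delta$. By Lemma 3.1, the process $\Delta_te^{(t-\tau)/(2n)}$, stopped at $\tau'$, is a nonnegative supermartingale. Except with probability $1/n$, it never exceeds $n\bar\Delta$.

In that case, a finite $\tau'$ would satisfy $\tau'\le\tau+2n\log n\le N$. On $\mathcal G$ this is excluded by (a), applied to $\Delta$. Hence $\Delta_t\le ne^{-(t-\tau)/(2n)}$ for all $t\ge\tau$. Before $\tau$ the run stays in $\mathcal D_{2K}$, so the claim follows after adjusting $C$ and $\kappa$. ∎

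## 4 Exponential lower bounds above the critical exponents

Let $p_c<p\le2$. Just above $p_c$, the correlation $\theta$ still has positive drift at some radii. We therefore multiply it by a bounded function of the radius, which the following lemma provides.

**Lemma 4.1.** *There are $\theta_*\in(0,1]$ and a continuous $\lambda:[0,\infty)\to[0,1)$, compactly supported in $(0,\infty)$, with the following property. For standard Gaussian $(g,h)$, $0<\theta<\theta_*$ and $y\geq0$, the variable*

$$\Upsilon=-\frac{k_\infty v}{\theta}-\frac{1-\lambda(y)}2\,(k_\infty^2-2k_\infty g)$$

*has mean in $[-\infty,0)$. If $p\ge3/2$, one can take $\lambda=0$ and $\theta_*=1$.*

*Proof.* **Case 1: $p\ge3/2$.** Take $\lambda=0$. For $y=0$ the mean is $-1/(2p^2)$. For $y>0$, one has $\mathbb Ek_\infty^2=+\infty$, because $|g|^{-2q}$ is not integrable at zero and $\theta<1$. Since $\Upsilon\le(g-v/\theta)^2-k_\infty^2/4$, the mean is $-\infty$.

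**Case 2: $p_c<p<3/2$.** The mean is $(1-\lambda)(F-H)+\lambda F$. At $z=0$,

$$2p^2(F-H)=-B_0y^2+2(p^2+1)A_0y-1.$$

This quadratic is negative at $y=0$, and also at $y=1/D_0$ by (6). Its maximizer is less than $1/D_0$, since

$$B_0>(2p^3+p^2+1)A_0^2\ge(p^2+1)A_0D_0.$$

So $I=\{y\geq0:F-H\ge0\}$ is a compact, possibly empty, subset of $(0,1/D_0)$. On that interval $F<0$.

Choose $\lambda$ with compact support in $(0,1/D_0)$ and sufficiently close to $1$ on $I$. Then $(1-\lambda)(F-H)+\lambda F<0$ at $z=0$ for all $y\ge0$. After division by $1+y^2$, this expression extends continuously to $(z,y)\in[0,1]\times[0,\infty]$ and is negative on $\{z=0\}$. It is therefore negative for all small $z$. ∎

Put $\bar\lambda=\max\lambda<1$ and

$$\chi(r)=\exp\left(-\int_r^\infty\lambda(u^{-p})\frac{du}{u}\right),\qquad Z=\theta\,\chi(r).$$

The function $\chi$ is nondecreasing, equals $1$ for large $r$, and takes values in $[1/K,1]$ for some $K\geq1$. One has $K=1$ when $p\ge3/2$. For the next two lemmas, fix $0<\delta<\theta_*$ and $0<\delta'<\delta/K$. Constants may depend on both.

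Although the steps are heavy-tailed, upward moves of $Z$ are not.

**Lemma 4.2.** *There is $C_1$ such that $Z^+\le\max\{Z,\delta'\}+C_1(g^2+h^2)/n$ for every step size.*

*Proof.* Put $\vartheta=\max\{Z,\delta'\}/\chi(r)\in[\delta',K]$. By (3),

$$Z^+\le\frac{\chi(Jr)}{J}\left(\vartheta+\frac{|kv|}{n}\right),\qquad |k|\le2|g|+\sqrt{n(J^2-1)_+}.$$

If $J\le1$, then $\chi(Jr)\le\chi(r)$, and (4) gives $1/J\le\min\{p/q,\,1+g^2/(qn)\}$. The claim follows.

If $J>1$, set $\omega=\sqrt{1-J^{-2}}$. One has $\chi(Jr)/\chi(r)\le\min\{J^{\bar\lambda},K\}$ and $J^{\bar\lambda-1}\le1-(1-\bar\lambda)\omega^2/2$. Hence

$$n\left(\frac{Z^+}{\chi(r)}-\vartheta\right)\le-\frac{(1-\bar\lambda)\delta'}{2}\,n\omega^2+K|v|\sqrt n\,\omega+2|gv|. \tag{8}$$

Maximizing over $\sqrt n\,\omega$ completes the proof. ∎

**Lemma 4.3.** *There are $\beta>0$, $\Gamma$ and $n_0$ such that, for $n\ge n_0$, a $\Gamma$-large step, and any $x\ne0$ with $\theta\le\delta$,*

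$$\mathbb Ee^{\beta nZ^+}\le e^{\beta nZ}+Ce^{\beta n\delta'}.$$

*Proof.* We will choose $\beta\le\beta_0:=\min\{1/(8C_1),\delta'/4\}$. If $Z\le\delta'$, the bound follows from Lemma 4.2 and Fact 2.3. Assume now that $Z>\delta'$, so that $\theta\in[\delta',\delta]$, and put $\xi=n(Z^+-Z)$.

**Claim 1.** *For every sufficiently large integer $j$, one has $\mathbb Ee^{\xi/j}\le1$ whenever $n\ge j$ and $\mathbb P(\Lambda r^{p-2}\ge j)\ge1-1/j$.*

Suppose there are counterexamples for infinitely many $j$. Along a subsequence, $\theta$, $Z$ and $y$ converge, the last in $[0,\infty]$. For $1/j\le\beta_0$, Lemma 4.2 gives

$$j(e^{\xi/j}-1)\le\beta_0^{-1}(e^{\beta_0\xi}-1)\le\beta_0^{-1}e^{(g^2+h^2)/8}. \tag{9}$$

The event $\{\Lambda r^{p-2}<j\}$ is independent of $(g,h)$, so it contributes at most $C/j$ to the mean of the left side. We may therefore fix a value of $\Lambda$ with $\Lambda r^{p-2}\ge j$ for which the conditional mean is at least $-2C/j$. For these values, $b\to\infty$ at almost every $(g,h)$.

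If the limit of $y$ is finite, then $k\to k_\infty$. The identity

$$\frac{Z^+}{Z}=\Big(1-\frac{kv}{n\theta}\Big)\frac{\chi(Jr)}{J\chi(r)}$$

and (3) give $\xi\to Z\Upsilon$, evaluated at the limiting parameters. If $y\to\infty$, then $|k|\to\infty$. Hence $n\omega^2\to\infty$, and (8) gives $\xi\to-\infty$.

In both cases $j(e^{\xi/j}-1)$ has the same limit as $\xi$. By (9) and Fact 2.3, the reverse Fatou lemma applies. With Lemma 4.1, it shows that the upper limit of the conditional means is negative. This contradiction proves Claim 1.

Fix such a $j\ge1/\beta_0$ and set $\beta=1/j$. For $p=2$ the lemma now follows with $\Gamma=j$. For $p<2$ we must also treat large radii.

**Claim 2.** *Let $p<2$. There is $R\ge1$ such that $\chi(R)=1$ and $\mathbb Ee^{\beta n(\theta^+-\theta)}\le1$ whenever $r\ge R$ and the step is $2$-large.*

Write $\bar a=gx/r+\sqrt{n-g^2}\,\nu$, where $\nu$ is uniform on the unit sphere of $x^\perp$. The variable $\zeta=\sqrt n\langle\nu,x^*\rangle$ is symmetric and independent of $(g,\Lambda)$. Its even moments are at most those of a centered Gaussian of variance $2$.

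Put $S(k)=k\sqrt{1-g^2/n}/J$, where $J$ depends on $k$ through (3). Then $\theta^+=\theta\sqrt{1-S(k)^2/n}-S(k)\zeta/n$, and so

$$e^{\beta n(\theta^+-\theta)}\le\Phi(S(k)),\qquad\Phi(S):=\exp\big(-\beta(\theta S^2/2+S\zeta)\big).$$

Since $\beta\le\theta/4$, completing the square shows that $\Phi$ is $e^{\zeta^2/8}$-Lipschitz.

We compare $k$ with $k_0=\frac gp\min\{1,b\}$, which depends only on $(g,\Lambda)$. The projection in (2) gives $|k-k_0|\le2yW|k_0|$. Up to the factor $-\sqrt n$, the number $S(k)$ is the $\nu$-coordinate of the normalization of $x/r-k\bar a/n$. By (4), that vector has norm at least $q/p$ between $k_0$ and $k$. Therefore

$$|S(k)-S(k_0)|\le\frac pq|k-k_0|\le Cr^{-p}|v|^p|g|^{-q}\min\{1,b\}. \tag{10}$$

Let $\ell=\min\{1,\Lambda r^{p-2}\}$ and $\sigma^2=\mathbb E\ell^2$. For $r\ge1$, one has $\sigma^2\ge r^{2p-4}/2$. On $\{1/2\le|g|\le1\}$, one has $|S(k_0)|\ge\ell/8$, because $J\le1$ at $k_0$. Integrating first over $\zeta$ gives

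$$\mathbb E\Phi(S(k_0))\le\mathbb Ee^{-\beta\theta S(k_0)^2/4}\le1-\kappa\sigma^2.$$

Choose $\alpha\in(0,1)$ with $(2-\alpha)(2-p)<p$. One has

$$\min\{1,b\}\le C\ell^\alpha\big(1+|g|^{-\alpha(2-p)}\big),\qquad q+\alpha(2-p)<1,\qquad |v|\le|g|+|\zeta|.$$

Thus (10), independence and Jensen's inequality yield

$$\mathbb E\Phi(S(k))\le1-\kappa\sigma^2+Cr^{-p}\sigma^\alpha.$$

Since $r^{-p}\sigma^{\alpha-2}\le Cr^{(2-\alpha)(2-p)-p}\to0$ as $r\to\infty$, Claim 2 follows.

Take $\Gamma=jR^{2-p}$. Claim 1 covers $r\le R$. For $r\ge R$, one has $Z=\theta$ and $e^{\beta nZ^+}\le1+e^{\beta n\theta^+}$, so Claim 2 gives the bound. ∎

**Theorem 4.4.** *Let $p_c<p\le2$ and $\delta\in(0,1)$. There are $\delta'\in(0,\delta)$, $\Gamma$, $n_0$ and $\kappa>0$ with the following property. If $n\ge n_0$, $|\theta_0|\le\delta'$, and $\gamma_0,\dots,\gamma_{N-1}$ are $\Gamma$-large, then*

$$\mathbb P\Big(\max_{t\le N}|\theta_t|>\delta\Big)\le Ne^{-\kappa n}.$$

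*If $p\ge3/2$, then $\delta'$ can be any number in $(0,\delta)$.*

*Proof.* For $p<3/2$, decrease $\delta$ so that $\delta<\theta_*$, which only strengthens the claim. Take any $\delta'\in(0,\delta/K)$, and let $\tau$ be the first time with $\theta_t>\delta$. Summing the bound of Lemma 4.3 gives

$$\mathbb Ee^{\beta nZ_{\tau\wedge N}}\le(1+CN)e^{\beta n\delta'}.$$

Since $Z_\tau\ge\delta/K$, it follows that $\mathbb P(\tau\le N)\le(1+CN)e^{-\beta n(\delta/K-\delta')}$. Apply the same argument to $-x^*$, and absorb the constants by increasing $n_0$. ∎

**Remark 4.5.** One has $\operatorname{dist}(x)^2\ge1-\theta^2$. A uniformly random initial direction satisfies $|\theta_0|\le\delta'$ except with probability $2e^{-n\delta'^2/2}$. So Theorem 4.4 gives the lower bounds in the table. For $p\ge3/2$, it shows that no fixed positive angle to the signal, however small, is halved in subexponential time.

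The two theorems also separate the exponents under the decaying rule of [1].

**Corollary 4.6.** *Let the sensing vectors be standard Gaussian, or multivariate Student with a fixed number of degrees of freedom. Let $x_0$ be uniform on the unit sphere, let $\gamma_t=\gamma_0(t+1)^{-1/p}$, and fix $\varepsilon\in(0,1)$. Denote by $T_p$ the first time at which $\operatorname{dist}(x_t)\le\varepsilon$. With probability tending to one as $n\to\infty$, uniformly in $\gamma_0\ge1$,*

$$T_p=\mathcal O(n\log n)\quad\text{if }p<p_c,\qquad T_p=\Omega\big(\min\{(\gamma_0n)^p,\,e^{\kappa n}\}\big)\quad\text{if }p>p_c.$$

*Proof.* The steps are $\Gamma$-large as long as $t+1\le(\gamma_0n/C_\Gamma)^p$. This horizon eventually exceeds any fixed multiple of $n\log n$, and the run up to it does not depend on later step sizes. Apply Theorem 3.5(i) for the first bound. For the second, apply Theorem 4.4 with $\delta<\sqrt{1-\varepsilon^2}$ and halve its constant $\kappa$. ∎

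## 5 Conclusion

The exponent of the loss decides whether the stochastic prox-linear method tolerates large steps in high dimension. The threshold is $p_c$ from a random start and $3/2$ from a warm start. With the decaying rule of [1] and $\gamma_0=1$, any $p\in(1,4/3]$ is faster than $p=2$ by a factor of order at least $n/\log n$.

The lower bounds concern large steps and do not exclude fast convergence with tuned small ones. Our analysis leaves open the random start at exactly $p=p_c$. It also does not cover the noisy measurements, reused samples and independent Student entries in the experiments of [1].
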